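# A Dichotomy for Maximum Savings Hyperassignments with Applications to Matroid Parity and Rotation Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperarcs give an assignment model non-additive costs, and in general they make it hard. We determine which cost structures can be added to ordinary arcs without losing approximability. Hyperarcs come in blocks, at most one per block may be chosen, and the objective is the saving over serving all trips from a depot. If every block is a valuated Δ-matroid, local search with exchanges of size $O(1/\varepsilon)$ achieves a $1-\varepsilon$ fraction of the optimum, even for blocks of unbounded size given by an oracle. Copies of any other single block, together with arcs, make the problem APX-hard.

As consequences we obtain an approximation scheme for weighted matroid parity in arbitrary matroids, and a classification of Boolean maximum constraint satisfaction with two occurrences per variable and free unary constraints. If tails and heads have equal size, the same criterion separates the minimum cost hyperassignment problems that are solved by one clique inequality per block from the $\mathcal{NP}$-hard ones.

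## 1 Introduction

A vehicle rotation plan assigns a successor to every trip of a timetable. Borndörfer and Heismann [2] reward plans that repeat from day to day by joining several arcs into one cheaper hyperarc. They prove that the resulting hyperassignment problem is $\mathcal{NP}$-hard, and they observe that clique inequalities remove most of the integrality gap on their instances, see also [3]. This leaves a modeling question. Which ways of pricing groups of connections are harmless, and which are not?

We answer it for the objective of maximum savings. Attach a price to each tail and each head in a block of alternative hyperarcs. The block is harmless if, whenever exactly two alternatives are best, they differ in at most two places. Such blocks are the *valuated Δ-matroids*.

**Theorem 1.1.** *Let $\Gamma$ be a set of blocks. Consider the maximum savings problem (Problem 2.3) on instances made of copies of blocks in $\Gamma$, arbitrary arcs, and arbitrary depot costs.*

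*(a) If every block in $\Gamma$ is a valuated Δ-matroid, then for every $\varepsilon\in(0,1)$ a deterministic algorithm achieves at least $1-\varepsilon$ times the optimum savings. With $n$ vertices and $m$ blocks it uses $(2nm)^{O(1/\varepsilon)}$ cost queries and arithmetic operations, whatever the size of the blocks.*

*(b) Otherwise the problem is APX-hard.*

The main work is in (a). It rests on an exchange theorem (Theorem 4.5): a solution that is far from optimal can be improved by a small change. The size of the change is best possible up to a constant factor.

The closest earlier results concern matroid parity. Solving it exactly takes exponentially many oracle queries [11]. Lee, Sviridenko, and Vondrák [14] gave an approximation scheme for unit weights, with exchanges of size exponential in $1/\varepsilon$, and left the weighted case open. Soto [17] gave a weighted scheme for strongly base orderable matroids, and Iwata and Kobayashi [10] solved the weighted problem exactly for linear matroids. Our theorem covers all matroids and all non-negative weights (Corollary 6.1), and it also covers non-additive costs.

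Valuated Δ-matroids whose sets all have the same parity go back to Dress and Wenzel [6]. For the general polyhedral notion used here see Cheung, Chin, Liu, and Vinzant [5]. Feder [7] identified Δ-matroids as the obstacle to hardness for feasibility problems with two occurrences per variable, see also Kazda, Kolmogorov, and Rolínek [13]. Our hardness proof carries his idea over to costs. The form of Theorem 1.1 parallels the theorem of Gul and Stacchetti [9] that gross substitutes valuations are a maximal class with equilibrium prices.

The guarantee in (a) is relative to the savings, not to the remaining cost. For the minimum cost problem itself we prove an exact dichotomy when tails and heads have equal size (Theorem 5.1). We do not settle exact solvability for general valuated Δ-matroids of bounded size.

## 2 Notions on Blocks and Tables

We first fix the model. For a vector $p$ we write $p(X)=\sum_{s\in X}p_s$. All input data are rational.

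**Definition 2.1 (Slots, Hyperarcs).** Each vertex of a finite set $V$ has an *out-slot* and an *in-slot*. Let $S$ be the set of all slots. A *hyperarc* with tail $T\subseteq V$ and head $H\subseteq V$, not both empty, *covers* the out-slots of $T$ and the in-slots of $H$. It is *balanced* if $|T|=|H|$, and an *arc* if $|T|=|H|=1$.

**Definition 2.2 (Block, Hyperassignment).** A *block* $i$ is a family of hyperarcs on a slot set $S_i\subseteq S$. We describe it by a function $c_i:2^{S_i}\to\mathbb Q\cup\{\infty\}$ with $c_i(\emptyset)=0$, where $c_i(X)$ is the cost of the hyperarc that covers exactly $X$. A single arc is a block. A *copy* of a block arises by an injective renaming of its slots that preserves their types.

A *partial hyperassignment* consists of pairwise disjoint sets $X_i\subseteq S_i$ of finite cost, one for each block. It is a *hyperassignment* if these sets cover $S$.

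Blocks can be expressed in the model of [2]. Add a private vertex with a loop of cost zero to the tail and head of every hyperarc of the block. The rule that at most one of these hyperarcs is chosen then becomes a clique inequality.

**Problem 2.3 (Maximum Savings Problem).**

Input: Blocks $c_1,\dots,c_m$ and *depot costs* $d\in\mathbb Q^S_{\ge0}$, which are paid for uncovered slots.

Output: A partial hyperassignment that maximizes the *savings* $\sum_i\big(d(X_i)-c_i(X_i)\big)$.

The total cost is $d(S)$ minus the savings.

**Definition 2.4 (Table, Δ-Table).** A *table* on a finite set $S$ is a function $v:2^S\to\mathbb R\cup\{-\infty\}$ with non-empty *domain* $\{X: v(X)>-\infty\}$. It is a *valuated Δ-matroid*, or *Δ-table* for short, if the following holds for every $p\in\mathbb R^S$:

$$\text{if } v-p \text{ has exactly two maximizers } X,Y, \text{ then } |X\triangle Y|\le2 .$$

A block $c$ is a valuated Δ-matroid if $-c$ is a Δ-table.

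Every table on at most two elements is a Δ-table. So is a linear function on the independent sets of a matroid, since adjacent vertices of the independence polytope differ in at most two coordinates [16, Chapter 40].

The class is much larger than these examples suggest. It contains every table that is $0$ on all sets of even size and takes arbitrary non-positive values on sets of odd size. Indeed, if $|X\triangle Y|\ge3$, the midpoint of $X$ and $Y$ is the average of the even sets between $X\cap Y$ and $X\cup Y$. If $X$ and $Y$ maximize $v-p$, so do all these sets, and there are at least four of them.

**Lemma 2.5.** *Let $v$ be a Δ-table.*

*(a) The class of Δ-tables is closed under adding affine functions, complementing an element, direct sums, and fixing elements to be present or absent (if the domain stays non-empty).*

*(b) If a set $X$ in the domain is not a maximizer, there is a set $Y$ with $v(Y)>v(X)$ and $|X\triangle Y|\le2$.*

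*(c) Split the domain into the sets with and the sets without an element $s$, and suppose both classes are non-empty. For every best set $X$ of one class there is a best set $Y$ of the other class that differs from $X$ in $s$ and at most one further element.*

*Proof.* Let $P$ be the convex hull of the points $(\chi^X,t)$ with $t\le v(X)$. Its vertices are the points $(\chi^X,v(X))$ with $X$ in the domain. Its bounded faces correspond to the sets of maximizers of the functions $v-p$. Thus Definition 2.4 says that every bounded edge of $P$ joins sets at distance at most two.

(a) Fixing elements passes to a face of $P$. The maximizers of a direct sum form a product. The other two operations are immediate.

(b) A vertex that does not maximize $t$ has an improving edge, and this edge is bounded.

(c) Add a small linear function that makes $X$ the only best set of its class and creates no new best set in the other class. Then change the price of $s$ so that the two classes tie. The maximizers form a bounded face with at least two vertices. Take a neighbor of $X$ in this face. □

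## 3 Complexity Outside the Δ-Tables

This section proves Theorem 1.1(b).

**Theorem 3.1.** *Let $c$ be a block that is not a valuated Δ-matroid. The maximum savings problem with copies of $c$ and arcs is APX-hard.*

*Proof.* Let $S_0$ be the slot set of $c$. There is a rational $p$ such that $h=p-c$ has exactly two maximizers $X,Y$, and $X\triangle Y$ contains three distinct slots $s_1,s_2,s_3$. After a small change of $p_{s_1}$ we have

$$\delta:=h(Y)-h(X)>0,\qquad h(Z)\le h(X)\quad\text{for all }Z\ne Y.$$

Let $M=\delta+\max_s|p_s|$.

Maximum 3-dimensional matching is APX-hard when every element lies in at most three triples [12]. Let $\mathcal T$ be such an instance, with optimum $\nu$. For $t\in\mathcal T$ and $s\in S_0$, create a *main slot* $(t,s)$ of the same type as $s$ and a *spare slot* $(t,s)^*$ of the opposite type. For $j=1,2,3$, make the following identifications among the triples that share their $j$-th element:

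- if $s_j\in Y$, identify their main slots $(t,s_j)$;
- if $s_j\in X$, identify their spare slots $(t,s_j)^*$.

Place a copy of $c$ on the main slots of each triple. Give $(t,s)$ the depot cost $M+p_s$ and $(t,s)^*$ the depot cost $M$, and join the two by an arc of cost $M+p_s$. Each slot gets its own vertex, whose other slot has depot cost $0$.

An arc saves $M$, and a copy of $c$ in state $Z$ saves $M|Z|+h(Z)$. Let $N$ be the number of main slots and $K=MN+|\mathcal T|\,h(X)$. A solution with states $Z_t$ that leaves $u$ main slots uncovered saves

$$K+\sum_{t\in\mathcal T}\big(h(Z_t)-h(X)\big)-Mu. \tag{1}$$

Given a matching, put its triples in state $Y$ and all others in state $X$. These sets are disjoint, and the remaining main slots can be covered by disjoint arcs. Hence the optimum savings are at least $K+\delta\nu$.

Conversely, take any solution and consider the triples in state $Y$. Discard each such $t$ that has an uncovered main slot $(t,s_j)$ with $s_j\in X$. These slots are not shared, so at most $u$ triples are discarded. Two remaining triples cannot share their $j$-th element: they would use the same main slot if $s_j\in Y$, and the same spare slot if $s_j\in X$. By (1) and $M\ge\delta$, a solution with savings $W$ thus yields a matching of size at least $(W-K)/\delta$.

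So the optimum savings equal $K+\delta\nu$. Since $K=O(|\mathcal T|)$ and $\nu\ge|\mathcal T|/7$, this is an L-reduction. □

## 4 An Approximation Scheme for Δ-Tables

We first show that a whole instance built from Δ-tables behaves like one Δ-table. The exchange theorem follows from this by a parametric argument.

For Δ-matroids without values, closure under composition is due to Bouchet and Cunningham [4]. For valuated Δ-matroids of constant parity, a corresponding closure property appears in [18, Lemmas 8 and 9].

**Lemma 4.1.** *Let $v$ be a Δ-table on $S\cup\{a,b\}$, where $a,b\notin S$. Then $v'(X)=\max\{v(X),\,v(X\cup\{a,b\})\}$ is a Δ-table on $S$, provided its domain is non-empty.*

*Proof.* Absorb the prices into $v$, and suppose $v'$ has exactly two maximizers $X,Y$. If both attain the maximum in the same one of the two terms, they are the only maximizers of $v$ with $a,b$ fixed accordingly. Then Lemma 2.5(a) gives $|X\triangle Y|\le2$.

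Otherwise we may assume that, among subsets of $S$, the set $X$ is the only maximizer of $v(\cdot)$ and $Y$ is the only maximizer of $v(\cdot\cup\{a,b\})$. Some set in the domain of $v$ contains exactly one of $a,b$. If not, $X$ and $Y\cup\{a,b\}$ would be the only maximizers of $v$, and they differ in at least three elements.

Say this set contains $a$, and let $Z\subseteq S$ maximize $v(\cdot\cup\{a\})$. Lemma 2.5(c), with $b$ fixed to be absent, gives $|Z\triangle X|\le1$. With $a$ fixed to be present it gives $|Z\triangle Y|\le1$. Hence $|X\triangle Y|\le2$. □

**Lemma 4.2.** *Let $v_1,\dots,v_m$ be Δ-tables on subsets of $S$. Then*

$$F(X)=\max\Big\{\sum_i v_i(X_i): X_1,\dots,X_m\text{ partition }S\setminus X\Big\}$$

*is a Δ-table on $S$, provided its domain is non-empty.*

*Proof.* Put the $v_i$ on disjoint copies of their ground sets. For each $s\in S$ add a table with one element for every $v_i$ whose ground set contains $s$, and one further element named $s$. Let this table be $0$ on singletons and $-\infty$ elsewhere. It is a Δ-table. Take the direct sum of all these tables, and apply Lemma 4.1 to each copy of $s$ and its counterpart in the table of $s$. The result is $F$. □

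A *valuation* is a monotone Δ-table with $v(\emptyset)=0$. The loss from removing elements of a valuation can be bounded by a linear function of small total weight.

**Lemma 4.3.** *For every valuation $v$ on a set $X$ there is $w\in\mathbb R^X_{\ge0}$ with $w(X)=2v(X)$ and $v(X)-v(X\setminus B)\le w(B)$ for all $B\subseteq X$.*

*Proof.* We use induction on $|X|$, the case $X=\emptyset$ being trivial. Let the non-empty set $D\subseteq X$ maximize $t=v(D)/|D|$. We claim that

$$v(Y\cup\{s\})-v(Y)\le2t\qquad\text{for all }Y\subseteq X,\ s\in X\setminus Y. \tag{2}$$

For $q\ge0$ let

$$\mu_0(q)=\max_{Z\subseteq Y}\big(v(Z)-q|Z|\big),\qquad \mu_1(q)=\max_{Z\subseteq Y}\big(v(Z\cup\{s\})-q|Z|\big).$$

Both functions are piecewise linear. By Lemma 2.5(c), their slopes differ by at most one wherever both exist. The choice of $t$ gives $\mu_1(t)\le t$, and $\mu_0(t)\ge0$. Hence $\mu_1(0)-\mu_0(0)\le2t$, which is (2) by monotonicity.

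Set $w_s=2t$ for $s\in D$. On $X\setminus D$ take the weights that induction provides for the valuation $v(\cdot\cup D)-v(D)$. The total weight is $2v(X)$. Removing $B\setminus D$ from $X$ loses at most $w(B\setminus D)$. By (2), each element of $B\cap D$ then loses at most $2t$. □

**Definition 4.4 (Allocation).** Let $v_1,\dots,v_m$ be valuations on $S$. An *allocation* $x$ is a partition $(x_1,\dots,x_m)$ of $S$, with empty parts allowed. Its *value* is $v(x)=\sum_i v_i(x_i)$. The *$x$-owner* of a slot $s$ is the index $i$ with $s\in x_i$.

**Theorem 4.5 (Exchange Theorem).** *Let $0<\varepsilon\le1$ and $L=\lceil104/\varepsilon\rceil$. Let $x,y$ be allocations with $\gamma:=v(y)-v(x)>3\varepsilon\,v(x)$. Then there is a set of fewer than $L$ slots whose transfer from their $x$-owners to their $y$-owners increases the value of $x$ by at least $\gamma/(6|S|)$.*

We start from a transfer that has the best ratio of gain to weight, and we shrink it by paying rewards for leaving slots unassigned. By Lemma 4.2 it suffices to change two unassigned slots at a time. A slowly growing bonus on weight then keeps the transfer from collapsing in one step.

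*Proof.* **Setup.** Let $E$ be the set of slots whose owners in $x$ and $y$ differ. A *transfer* is a pair $(A,B)$ with $A\subseteq B\subseteq E$. It takes the slots of $B$ from their $x$-owners and gives those in $A$ to their $y$-owners. The slots of $B\setminus A$ stay unassigned and are called its *gaps*. Let $g(A,B)$ be the resulting change in value. A *subtransfer* of $(A,B)$ is a transfer $(A',B')$ with $A'\subseteq A$ and $B'\subseteq B$.

Apply Lemma 4.3 to each $v_i$ restricted to $x_i$, and add $\eta=\gamma/(3\varepsilon|S|)$ to every weight. This gives weights $w_s\ge\eta$ with

$$g(\emptyset,B)\ge-w(B)\quad\text{for all }B\subseteq E,\qquad w(E)\le2v(x)+\eta|S|\le\gamma/\varepsilon. \tag{3}$$

Let $\theta_0$ be the maximum of $g(A,B)/w(B)$ over all transfers with $B\neq\emptyset$. Since $g(E,E)=\gamma$, we have $\theta_0\ge\varepsilon$. By monotonicity, the maximum is attained by a transfer without gaps.

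It suffices to find a transfer with

$$|A|<L,\qquad B\ne\emptyset,\qquad g(A,B)\ge\tfrac12\theta_0\,w(B). \tag{4}$$

Indeed, monotonicity then gives $g(A,A)\ge g(A,B)\ge\varepsilon\eta/2=\gamma/(6|S|)$.

**A local test.** For a transfer $(A,B)$, a number $\theta$, and rewards $\rho\in\mathbb R^B$, define on the subtransfers of $(A,B)$ the function

$$G(A',B')=g(A',B')-\theta\,w(B')+\rho(B'\setminus A').$$

*Claim. If $(A,B)$ does not maximize $G$, there is a better subtransfer whose gap set differs from $B\setminus A$ in at most two slots.*

To see this, fix the slots outside $B$ as in $x$. Allow a slot of $B$ only to its $x$-owner and, if it lies in $A$, to its $y$-owner. Pay the $x$-owner $\theta w_s$ for keeping $s\in B$. By Lemmas 2.5(a) and 4.2, the maximum of $G$ over the subtransfers with gap set $X$ is a Δ-table in $X\subseteq B$. If a subtransfer with gap set $B\setminus A$ is better than $(A,B)$, the claim holds. Otherwise it follows from Lemma 2.5(b).

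**The process.** We maintain a transfer $(A,B)$ with $B\ne\emptyset$, numbers $\theta$ and $r$, and rewards $\rho$, such that

- $(A,B)$ maximizes $G$ among its subtransfers, and
- $\rho_s=r$ for $s\in A$, and $\rho_s\le r$ for the gaps.

We start with a transfer without gaps that attains $\theta_0$, and with $\theta=\theta_0$, $r=0$, $\rho=0$. Then $G(A,B)=0$ is the maximum. If $|A|<L$, then (4) already holds.

While $|A|\ge L$, we change the parameters continuously in time. The number $\theta$ falls at rate $4/w(B)$. In addition:

- **Mode I** (at most seven gaps): $r$, and with it $\rho_s$ for all $s\in A$, rises at rate $1$.
- **Mode II** (at least eight gaps): the reward of every gap falls at rate $1$.

Suppose we reach a moment immediately after which $(A,B)$ would cease to be a maximizer. There are finitely many subtransfers, and their values are affine in time. By the claim, there is therefore a subtransfer $(A',B')$ that ties with $(A,B)$ at this moment, has a strictly larger derivative, and has a gap set differing from $B\setminus A$ in at most two slots.

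We *switch* to $(A',B')$ and keep $\theta$, $r$, and the rewards. The function $G$ does not change on the remaining subtransfers, so both invariants persist. Several switches may occur at the same moment. Each reduces $|A|+|B|$, so there are finitely many.

**Effect of a switch.** The derivative of $G(A',B')-G(A,B)$ is

$$j-\frac{4\,\big(w(B)-w(B')\big)}{w(B)} .$$

Here $j\le2$ counts the new gaps in Mode I, and the gaps that disappear in Mode II. The derivative is positive. Hence $j\ge1$ and

$$w(B')>\tfrac12\,w(B). \tag{5}$$

In particular $B'\neq\emptyset$. A switch in Mode I leaves at most nine gaps. A switch in Mode II removes at least one gap and so creates at most one. Thus there are never more than nine gaps.

**Duration.** The time spent in Mode I equals $r$. The value $G(A,B)$ of the current transfer starts at $0$ and does not jump at a switch. It rises at rate $4$ in Mode I and falls at rate at least $8-4=4$ in Mode II. It is never below $G(\emptyset,\emptyset)=0$. So the time spent in Mode II is at most $r$, and the total time is at most $2r$. As $w(B)$ never increases, at every moment

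$$\theta\ge\theta_0-\frac{8r}{w(B)}. \tag{6}$$

The inequality $G(A,B)\ge G(\emptyset,B)$, together with (3) and the definition of $\theta_0$, gives

$$r\,|A|\le g(A,B)-g(\emptyset,B)\le(\theta_0+1)\,w(B)\le\frac{2\theta_0}{\varepsilon}\,w(B).$$

As long as $|A|\ge L$, we therefore have

$$r\le\frac{\theta_0\,w(B)}{52}. \tag{7}$$

The total time is thus bounded. So the process must reach a switch from some $(A,B)$ with $|A|\ge L$ to some $(A',B')$ with $|A'|<L$.

**Conclusion.** At this switch $G(A',B')\ge0$, and there are at most nine gaps, each with reward at most $r$. By (5), (6), and (7),

$$g(A',B')\ \ge\ \theta\,w(B')-9r\ \ge\ \Big(1-\frac{8}{52}-\frac{18}{52}\Big)\theta_0\,w(B')\ =\ \tfrac12\theta_0\,w(B').$$

This is (4). □

The order $1/\varepsilon$ cannot be improved. Take a long cycle of owners, each of whom can use one slot. Each values its own slot at $1$ and the next slot at $1+4\varepsilon$. Rotating all slots gains a factor $1+4\varepsilon$, whereas moving a non-empty proper subset $A$ gains at most $4\varepsilon|A|-1$.

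*Proof of Theorem 1.1(a).* For block $i$ and $X\subseteq S$ let

$$v_i(X)=\max\{d(Y)-c_i(Y):Y\subseteq X\cap S_i\}.$$

This function is monotone and vanishes on $\emptyset$. To see that it is a Δ-table, apply Lemma 4.2 to $d-c_i$ and the zero table on $S$, and complement all elements.

We can compute $v_i(X)$ and a maximizing set $Y$ with $O(|S|^2)$ cost queries. Admit the slots of $X$ one at a time. By Lemma 2.5(c), the old maximizer either stays optimal or can be updated by changing the new slot and at most one other.

Every allocation thus yields a partial hyperassignment whose savings equal its value. Every partial hyperassignment extends to an allocation whose value is at least its savings. So both problems have the same optimum $\mathrm{OPT}$.

Start from any allocation $x$. In each round, try all ways of reassigning fewer than $L$ slots, and take the best. By Theorem 4.5, a round multiplies $\mathrm{OPT}-v(x)$ by at most $1-1/(6|S|)$, unless this difference is already at most $3\varepsilon\,v(x)$. After $\lceil6|S|\ln(1/\varepsilon)\rceil$ rounds we have $v(x)\ge(1-3\varepsilon)\,\mathrm{OPT}$. A round examines $(m|S|)^{O(1/\varepsilon)}$ allocations. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. □

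## 5 Balanced Blocks and Regular Vehicle Rotation Planning

The hyperarcs that model regularity in [2] are balanced, and every slot has to be covered. In this setting the criterion also decides exact solvability. We assume that the hyperarcs are listed explicitly. The LP relaxation with one clique inequality per block is

$$
\begin{aligned}
\text{minimize}\quad&\sum_a c_a x_a &&&&\text{(LP)}\\
\text{subject to}\quad&\sum_{a\text{ covers }s}x_a=1&&\forall s\in S&&\text{(i)}\\
&\sum_{a\text{ in block }i}x_a\le1&&\forall i&&\text{(ii)}\\
&x\ge0.&&&&\text{(iii)}
\end{aligned}
$$

**Theorem 5.1.** *Let $\Gamma$ be a set of blocks with balanced hyperarcs, and consider instances made of copies of these blocks and arbitrary arcs.*

*(a) If every block in $\Gamma$ is a valuated Δ-matroid, then (LP) has an integral optimum whenever it is feasible, and one can be found in polynomial time.*

*(b) Otherwise, finding a minimum cost hyperassignment is $\mathcal{NP}$-hard.*

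Part (a) is a form of Murota's valuated matroid intersection theorem [15]. We include the short derivation.

*Proof.* (a) A feasible point gives each block a probability distribution on its hyperarcs and the empty set. Let $p$ be optimal multipliers for (i). A feasible point is optimal if and only if, for each $i$, this distribution is supported on the family $\mathcal D_i$ of maximizers of $p-c_i$.

Complement the in-slots in all sets of $\mathcal D_i$. By balance, the resulting sets have equal size. Adjacent vertices of their convex hull differ in at most two coordinates. By [8], a family with these two properties consists of the bases of a matroid. Let $M_1$ be the direct sum of these matroids, on the ground set $\{(i,s):s\in S_i\}$.

Let $M_2$ be the partition matroid whose bases contain exactly one pair $(i,s)$ for each out-slot $s$, and all but one for each in-slot. An optimal point of (LP) gives a point in both base polytopes. By Edmonds' matroid intersection theorem, the matroids have a common base, and it can be found in polynomial time [16, Chapter 41]. This base is a hyperassignment that uses only sets from the $\mathcal D_i$, so it is optimal.

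(b) Take the instance of Theorem 3.1. For every out-slot $s$ and every in-slot $s'$, add an arc of cost $d_s+d_{s'}$. A partial hyperassignment leaves equally many slots of both types uncovered, so the new arcs complete it at exactly its depot cost. The minimum cost is therefore $d(S)$ minus the maximum savings. □

We now look at rewards for regularity. Say that a block with balanced hyperarcs *gives a bonus* if one of its hyperarcs is cheaper than every perfect matching from its tail to its head by arcs of the same block. In [2], the connections between two trains on the days of the week form such a block.

**Corollary 5.2.** *A block that gives a bonus is not a valuated Δ-matroid. With freely placed copies of it and arbitrary arcs, minimum cost is $\mathcal{NP}$-hard and maximum savings is APX-hard.*

*Proof.* Let $X$ be the slot set of the cheap hyperarc. By LP duality for bipartite perfect matching, there are prices $p$ on $X$ with $p(X)>c(X)$ and $p(Y)\le c(Y)$ for every arc $Y\subseteq X$ of the block. On the subsets of $X$, the empty set does not maximize $p-c$, but no set of size at most two is better. By Lemma 2.5, $-c$ is not a Δ-table. Now apply Theorems 3.1 and 5.1. □

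Thus no choice of the size or shape of a regularity bonus avoids hardness. A guarantee of exact or arbitrarily good solutions for such models has to use the way in which the blocks are placed in the timetable, or restrictions on the other costs.

## 6 Further Applications

In *weighted matroid parity* we are given a matroid by an independence oracle, a partition of its $n$ elements into pairs, and non-negative weights $c$ on the pairs. A set of pairs is feasible if its union is independent.

**Corollary 6.1.** *For weighted matroid parity in an arbitrary matroid, local search that exchanges $O(1/\varepsilon)$ pairs finds a solution of weight at least $1-\varepsilon$ times the optimum with $n^{O(1/\varepsilon)}$ queries and operations.*

*Proof.* Let $I$ be feasible, let $J$ be optimal, and suppose $\gamma=c(J)-c(I)>9\varepsilon\,c(J)$. Let $S$ consist of the elements of the pairs in $I\cup J$, and give each element the weight of its pair.

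Owner $0$ values a set by its heaviest independent subset. This is a valuation, by the argument used for $v_i$ in the proof of Theorem 1.1(a). Each pair $e\in I\cup J$ has one further owner, whose value is $c_e$ if it holds both elements of $e$, and $0$ otherwise.

Let $x$ give the pairs of $I$ to owner $0$ and all other pairs to their own owners. Define $y$ from $J$ in the same way. With $C=c(I\cup J)$ we have

$$v(x)=C+c(I)\le3c(J),\qquad v(y)=C+c(J).$$

By Theorem 4.5, moving fewer than $L$ elements gives an allocation $x'$ with $v(x')\ge v(x)+\gamma/(6n)$.

Take a heaviest base of $x'_0$, and let $I'$ be the set of pairs contained in it. A pair $e$ contributes $2c_e$ to $v(x')$ if $e\in I'$, and at most $c_e$ otherwise. Hence $c(I')\ge c(I)+\gamma/(6n)$. The base has more than $2|I|-L$ elements, and fewer than $L$ of them lie outside $x_0$. So $I'$ adds fewer than $L$ pairs to $I$ and drops fewer than $2L$.

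Iterate as in the proof of Theorem 1.1(a), and replace $\varepsilon$ by $\varepsilon/9$. □

The same construction, applied to all pairs, reduces matroid parity exactly to the maximum savings problem. By [11], Theorem 1.1(a) can therefore not be improved to an exact algorithm or a fully polynomial scheme for blocks given by an oracle.

The last application is to constraint satisfaction. Let $\Gamma$ be a finite set of non-negative rational functions of Boolean variables. An instance of $\mathrm{Max}_2(\Gamma)$ asks to maximize a non-negatively weighted sum of *constraints* from $\Gamma$, each applied to distinct variables, plus arbitrary non-negative unary terms. Every variable occurs in at most two constraints.

**Corollary 6.2.** *If all functions in $\Gamma$ are supermodular, $\mathrm{Max}_2(\Gamma)$ is solvable in polynomial time. If all are Δ-tables, it has a polynomial time approximation scheme. In every other case it is APX-hard.*

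*Proof.* The first case is submodular minimization [16, Chapter 45].

In the second case, let $k$ bound the arity. Set variables without constraints optimally, and absorb the other unary terms into constraints. Add zero constraints so that every remaining variable occurs exactly twice. Let $R_i$ be the maximum of constraint $i$. A random assignment shows that $\mathrm{OPT}\ge2^{-k}\sum_iR_i$.

Regard the constraints as owners and the variables as slots. A variable in constraints $i$ and $i'$ is read as $1$ by $i$ if $i$ holds it, and as $1$ by $i'$ if $i'$ does not hold it. Pay each of the two $R_i+R_{i'}$ for holding it. After subtracting constants, these tables are valuations by Lemma 2.5(a). By monotonicity we may give every variable to one of its two constraints, and then the value of an allocation is the objective plus a constant. This value is at most $(k+1)\sum_iR_i\le(k+1)2^k\,\mathrm{OPT}$. So the local search of Section 4 is an approximation scheme.

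In the third case, some function violates supermodularity on a two-dimensional face. Fix its other variables by heavy unary terms, and add suitable linear terms. This gives a binary gadget whose maximizers are exactly $01$ and $10$.

Moreover, some function is not a Δ-table. Add linear terms so that it has exactly two maximizers, at distance at least three. Keep three variables in which they differ and make all others private. This gives a ternary gadget with exactly two maximizers, which are complementary. Attaching the binary gadget to one variable if necessary makes them $000$ and $111$.

Given a cubic graph, place a ternary gadget on each vertex and a binary gadget on each edge. Give the ternary gadgets a constant weight so large that violating one costs more than three binary gadgets can gain. Every variable occurs in at most two constraints. We obtain an L-reduction from maximum cut in cubic graphs, which is APX-hard [1]. □
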